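\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\wt}{\widetilde}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\sect}{sect}
\DeclareMathOperator{\Res}{Res}

\title{The Pad\'e iterations for the matrix $p$-sector function are optimal, and no other $p$ limits allow a lower degree sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational iteration of order $s>1$ at all the $p$th roots of unity has numerator and denominator of total degree at least $p(s-1)+1$. We show that for $p>2$ only the Pad\'e iterations reach this value, and that a list of $2s$ explicit iterations contains an optimal one for every cost that is monotone in the two degrees and in the two numbers of terms. For $p$ arbitrary limits, with arbitrary orders greater than one adding up to $S$, the least total degree is $S-1-k$ with $0\le k\le p-2$, and each value of $k$ occurs on a set of configurations of codimension exactly $k$. For generic limits we determine all the optimal iterations.
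\end{abstract}

\section{Introduction}\label{sec:intro}

Fix an integer $p>1$. The sector function $\sect_p(z)$ sends a complex number $z$ to the closest $p$th root of unity, whenever there is only one closest root; for $p=2$ it is the sign function. It is constant near each point of its domain, so $\sect_p(A)$ makes sense for every matrix $A$ with spectrum in that domain \cite{higham}. The matrix sector function comes from systems theory \cite{stw}. It gives the spectral projectors of $A$ associated with $p$ sectors of the plane, and it is closely tied to the matrix $p$th root \cite{lz}.

One computes it by an iteration $x_{j+1}=\varphi(x_j)$, where $\varphi$ is rational and the iteration converges quickly to each $p$th root of unity. We identify an iteration with its function, which we write in lowest terms as $\varphi=a/b$. The pair $(\deg a,\deg b)$ is the \emph{type} of $\varphi$, and $\deg a+\deg b$ is its \emph{degree sum}. The degree sum measures the work needed to evaluate $a$ and $b$ by Horner's rule.

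Two families of iterations arise from the identities
\[
 \sect_p(z)=z\,(1-\xi)^{-1/p}=\frac{(1-\xi)^{1-1/p}}{z^{p-1}},\qquad \xi=1-z^p .
\]
For $k,\ell\ge0$, denote by $R_{k\ell}$ and $\wt R_{k\ell}$ the $(k,\ell)$ Pad\'e approximants to $(1-\xi)^{-1/p}$ and $(1-\xi)^{1-1/p}$. These are the rational functions with numerator of degree at most $k$ and denominator of degree at most $\ell$ that agree with the two functions up to $O(\xi^{k+\ell+1})$. Put
\begin{equation}\label{eq:families}
 \varphi_{k\ell}(z)=z\,R_{k\ell}(1-z^p),\qquad
 \psi_{k\ell}(z)=\frac{\wt R_{k\ell}(1-z^p)}{z^{p-1}} .
\end{equation}
The $\varphi_{k\ell}$ are the \emph{Pad\'e iterations}. The second family contains Newton's method for $z^p-1=0$, which is $\psi_{10}$, and for $p=2$ it consists of the reciprocals of the Pad\'e iterations.

The Pad\'e iterations are due to Kenney and Laub \cite{kl} for $p=2$ and to Laszkiewicz and Zi\c etak \cite{lz} for general $p$. Their regions of convergence are studied in \cite{ggz,gklz}, and a dual family in \cite{zietak}. Greco, Iannazzo and Poloni \cite{gip} proved that for $p=2$ an iteration of order at least $s$ at $1$ and $-1$ has degree sum at least $2s-1$, and that equality holds exactly for the $2s$ functions \eqref{eq:families} with $k+\ell=s-1$. We know of no extension of their theorem to more limits or to unequal orders. We give both extensions here.

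Our first result concerns the sector function. Let $\nu(a)$ be the number of nonzero coefficients of a polynomial $a$, and define the \emph{size} of $\varphi=a/b$ as the vector
\[
 \sigma(\varphi)=\bigl(\deg a,\ \deg b,\ \nu(a),\ \nu(b)\bigr).
\]

\begin{theorem}\label{thm:sector}
Let $p,s>1$, and let $\mathcal F$ be the set of the $2s$ functions $\varphi_{k\ell},\psi_{k\ell}$ with $k+\ell=s-1$. They have order exactly $s$ at every $p$th root of unity, and
\begin{equation}\label{eq:sizes}
\begin{aligned}
 \sigma(\varphi_{k\ell})&=(pk+1,\ p\ell,\ k+1,\ \ell+1),\\
 \sigma(\psi_{k\ell})&=(pk,\ p\ell+p-1,\ k+1,\ \ell+1).
\end{aligned}
\end{equation}
Let $\varphi$ be any rational iteration of order at least $s$ at every $p$th root of unity.
\begin{enumerate}
\item[\textup{\textbf{S1}}] Some $\chi\in\mathcal F$ satisfies $\sigma(\chi)\le\sigma(\varphi)$ in all four components.
\item[\textup{\textbf{S2}}] If the type of $\varphi$ is componentwise at most the type of some $\chi\in\mathcal F$, then $\varphi=\chi$.
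\item[\textup{\textbf{S3}}] The degree sum of $\varphi$ is at least $p(s-1)+1$. For $p=2$ equality holds if and only if $\varphi\in\mathcal F$. For $p>2$ it holds if and only if $\varphi$ is one of the $s$ Pad\'e iterations in $\mathcal F$.
\end{enumerate}
\end{theorem}

The theorem of \cite{gip} is the case $p=2$ of \textbf{S3}. By \textbf{S1}, every cost that is a nondecreasing function of the size attains its minimum on $\mathcal F$. This includes the number of terms, which is not considered in \cite{gip}. By \textbf{S2}, no member of $\mathcal F$ can be left out. For example, for $p=3$ and $s=2$ the list is
\[
 \frac{z(4-z^3)}{3},\qquad \frac{3z}{2+z^3},\qquad
 \frac{1+2z^3}{3z^2},\qquad \frac{3}{z^2(5-2z^3)},
\]
with degree sums $4,4,5,5$.

Order $s$ at $p$ points amounts to $ps$ conditions, so a count of parameters predicts the degree sum $ps-1$. The Pad\'e iterations beat this prediction by $p-2$, a saving that cannot be seen for the sign function. Our second result tells how large such a saving can be, and how often it occurs, for arbitrary limits and orders.

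Fix integers $s_1,\dots,s_p>1$ with sum $S$, and let $X\subset\C^p$ be the set of all $Z=(z_1,\dots,z_p)$ with distinct entries. Let $\mu(Z)$ be the least degree sum of a rational iteration that has order at least $s_i$ at $z_i$ for each $i$. An iteration attaining it is called \emph{optimal} for $Z$. Dimension is meant in the sense of complex algebraic geometry, and a set is \emph{constructible} if it is a finite union of sets given by polynomial equations and inequations.

\begin{theorem}\label{thm:general}
For all $p>1$ and $s_1,\dots,s_p>1$ the following statements hold.
\begin{enumerate}
\item[\textup{\textbf{G1}}] Every $Z\in X$ satisfies $S-p+1\le\mu(Z)\le S-1$. For each $k=0,1,\dots,p-2$, the set
\[
 \{Z\in X:\ \mu(Z)=S-1-k\}
\]
is constructible, nonempty, and of dimension exactly $p-k$.
\item[\textup{\textbf{G2}}] There is a nonempty Zariski open set $U\subset X$ with the following property. For $Z\in U$ there is exactly one optimal iteration of each type $(m,n)$ with
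\begin{equation}\label{eq:types}
 m,n\ge0,\qquad m+n=S-1,\qquad \max(m,n)\ge\max_i s_i ,
\end{equation}
there are no other optimal iterations, and each of them has order exactly $s_i$ at $z_i$. For $p=2$ one can take $U=\{Z\in X: z_1z_2\ne0\}$.
\item[\textup{\textbf{G3}}] Let $p>2$ and $s_1=\dots=s_p=s$. If the $z_i$ are the vertices of a regular polygon, then $\mu(Z)=S-p+1$ for every $s$. If they are not, then already for $s=2$ this equality fails for all but finitely many translates of $Z$.
\end{enumerate}
\end{theorem}

Thus no choice of $p$ limits allows order $s$ with a smaller degree sum than that of the Pad\'e iterations. Moreover, only the regular polygons do equally well for all orders and in all positions.

Statement \textbf{G2} also contains the theorem of \cite{gip}. With $Z=(1,-1)$ it shows that the sign function has exactly $2\min(s_1,s_2)$ optimal iterations of order $s_1$ at $1$ and $s_2$ at $-1$, all of degree sum $s_1+s_2-1$. For the roots of a generic polynomial $f$ of degree $p$, it shows that Newton's method, of type $(p,p-1)$, is optimal. Halley's method $z-2ff'/(2f'^2-ff'')$ is not optimal when $p>2$, since its degree sum is $4p-3$ while $3p-1$ suffices. As in \cite{gip}, optimality refers to the size of the numerator and denominator; we make no claim about the cheapest of all possible evaluation schemes.

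Three other lines of work are related to Theorem~\ref{thm:general}. For any single set of data, rational interpolants of least degree can be computed by the Euclidean algorithm \cite{antoulas}. Rational maps whose critical points are all fixed are classified in \cite{tischler,cgnpp,hlushchanka}, and we use an existence theorem from \cite{cgnpp}. Finally, our dimension count uses Thurston's contraction principle for quadratic differentials \cite{dh}, in the way it is used in the transversality theorems of Tsujii, Epstein, and Levin, Shen and van Strien; see \cite{lsv} and its references. We need a version in which both degrees are prescribed and the marked points need not be critical, and we prove that version in full.

It remains to fix the meaning of order. The \emph{order} of a nonconstant rational function $\varphi$ at $z_*\in\C$ is the multiplicity of $z_*$ as a zero of $\varphi(z)-z_*$. When it exceeds $1$, it is the usual order of local convergence of the iteration to $z_*$. In the proofs we also allow order $1$, for a fixed point with $\varphi'(z_*)\ne0$, and order $0$, for a point that is not fixed.

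\section{Proof of Theorem \ref{thm:sector}}

We begin by turning the order conditions into linear conditions on $a$ and $b$. At the roots of unity these split into $p$ independent systems, according to the residues of the exponents modulo $p$, and each is a Vandermonde system. We then identify the smallest solutions with the functions \eqref{eq:families}.

The first lemma is stated for arbitrary points, since it is used again in Section~\ref{sec:general}. Its part (i) is essentially \cite[Lemma 2]{gip}.

\begin{lemma}\label{lem:linear}
Let $\varphi=a/b$ be nonconstant and of type $(m,n)$. Let $z_1,\dots,z_p$ be distinct, and let $t_1,\dots,t_p\ge0$ be integers with sum $T$.
\begin{enumerate}
\item[\textup{(i)}] The function $\varphi$ has order at least $t_i$ at $z_i$ if and only if
\begin{equation}\label{eq:linear}
 (z-z_i)^{t_i}\ \text{ divides }\ a(z)-z_i\,b(z).
\end{equation}
\item[\textup{(ii)}] If \eqref{eq:linear} holds for all $i$, then the nonzero polynomial $W=a'b-ab'$ is divisible by $(z-z_i)^{t_i-1}$ whenever $t_i\ge1$, and $m+n\ge T-p+1$.
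\item[\textup{(iii)}] If \eqref{eq:linear} holds for all $i$ and $m+n\le T-1$, then no other rational function of type componentwise at most $(m,n)$ has order at least $t_i$ at every $z_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) There is nothing to prove if $t_i=0$. If $t_i\ge1$, each of the two conditions implies $b(z_i)\ne0$, because $a$ and $b$ are coprime. The claim follows from $\varphi-z_i=(a-z_ib)/b$.

(ii) We have $W=b^2\varphi'\ne0$ and $W=(a-z_ib)'b-(a-z_ib)b'$. This gives the divisibility, and hence $m+n-1\ge\deg W\ge T-p$.

(iii) Let $\wt a/\wt b$ have such a type and such orders. The polynomial
\[
 a\wt b-\wt ab=(a-z_ib)\wt b-(\wt a-z_i\wt b)b
\]
has degree at most $T-1$ and is divisible by $\prod_i(z-z_i)^{t_i}$. So it is zero.
\end{proof}

The next fact is classical and is often called Haj\'os' lemma.

\begin{lemma}\label{lem:hajos}
If a nonzero polynomial $u$ is divisible by $(z-1)^t$, then $\nu(u)\ge t+1$.
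\end{lemma}

\begin{proof}
Write $u=\sum_e c_ez^e$. Applying $(z\,d/dz)^r$ and setting $z=1$ gives $\sum_ec_ee^r=0$ for $r=0,\dots,t-1$. Any $t$ columns of this Vandermonde system are independent, so a nonzero solution has more than $t$ nonzero entries.
\end{proof}

Given polynomials $a,b$ and $j\in\{0,\dots,p-1\}$, let $a_j$ be the sum of the terms of $a$ with exponent congruent to $j+1$ modulo $p$. Let $b_j$ be the sum of the terms of $b$ with exponent congruent to $j$. Since $p>1$, no exponent occurs in both $a_j$ and $b_j$, so
\begin{equation}\label{eq:terms}
 \nu(a_j-b_j)=\nu(a_j)+\nu(b_j).
\end{equation}

\begin{lemma}\label{lem:split}
Suppose that $(z-\omega)^s$ divides $a-\omega b$ for every $p$th root of unity $\omega$. Then $(z-1)^s$ divides $a_j-b_j$ for every $j$.
\end{lemma}

\begin{proof}
For arbitrary polynomials $a,b$ and $\omega^p=1$ we have
\begin{equation}\label{eq:fourier}
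 a(\omega z)-\omega\, b(\omega z)=\sum_{j=0}^{p-1}\omega^{j+1}\bigl(a_j(z)-b_j(z)\bigr).
\end{equation}
By hypothesis the $p$ left-hand sides are divisible by $(z-1)^s$. The matrix $(\omega^{j+1})_{\omega,j}$ is invertible, so each $a_j-b_j$ is a linear combination of them.
\end{proof}

The normality of the Pad\'e tables of binomial functions is well known, but the facts we need about \eqref{eq:families} follow quickly from Lemma~\ref{lem:hajos}.

\begin{lemma}\label{lem:pade}
Let $k+\ell=s-1$. The functions \eqref{eq:families} exist, have the sizes \eqref{eq:sizes}, and have order exactly $s$ at every $p$th root of unity.
\end{lemma}

\begin{proof}
Let $(\varepsilon,\delta)$ be $(1,0)$ or $(0,p-1)$, and consider
\[
 a(z)=z^\varepsilon A(z^p),\qquad b(z)=z^\delta B(z^p),\qquad \deg A\le k,\quad \deg B\le \ell .
\]
Then $a=a_\delta$ and $b=b_\delta$. There are $s+1$ free coefficients, so we can choose $(A,B)\ne(0,0)$ such that $(z-1)^s$ divides $a-b$. By \eqref{eq:terms} and Lemma~\ref{lem:hajos}, all $s+1$ coefficients are nonzero, and $(z-1)^{s+1}$ does not divide $a-b$.

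Suppose that $A$ and $B$ had a common root $w_0$. Then $(a-b)/(z^p-w_0)$ would be a nonzero polynomial with at most $k+\ell=s-1$ terms. It would be divisible by $(z-1)^{s-1}$, contrary to Lemma~\ref{lem:hajos}. Since also $A(0)B(0)\ne0$ and $\varepsilon\delta=0$, the polynomials $a$ and $b$ are coprime. Hence
\[
 \sigma(a/b)=(pk+\varepsilon,\ p\ell+\delta,\ k+1,\ \ell+1).
\]
The sum in \eqref{eq:fourier} reduces to $\omega^{\delta+1}(a-b)$. By Lemma~\ref{lem:linear}(i), $a/b$ therefore has order exactly $s$ at every $\omega$.

Finally, use $\xi=1-z^p$ as a coordinate near $z=1$. The relation $a/b=1+O((z-1)^s)$ becomes
\[
 \frac{A(1-\xi)}{B(1-\xi)}=(1-\xi)^{(\delta-\varepsilon)/p}+O(\xi^{k+\ell+1}).
\]
So $a/b=\varphi_{k\ell}$ in the first case and $a/b=\psi_{k\ell}$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sector}]
Lemma~\ref{lem:pade} gives the orders and the sizes. In particular, the degree sum of $\varphi_{k\ell}$ is $p(s-1)+1$ and that of $\psi_{k\ell}$ is $ps-1$.

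\textbf{S1.} Write $\varphi=a/b$ and choose $j$ with $b_j\ne0$. Lemmas \ref{lem:linear}(i), \ref{lem:split} and \ref{lem:hajos}, together with \eqref{eq:terms}, give
\[
 \nu(a_j)+\nu(b_j)\ge s+1 .
\]
If $a_j=0$, then $b$ has at least $s+1$ terms with congruent exponents, so $\deg b\ge ps$. Since $a\neq 0$, we can take $\chi=\psi_{0,s-1}$, whose size is $(0,ps-1,1,s)$.

If $a_j\ne0$, choose $k,\ell\ge0$ with $k+\ell=s-1$, $k+1\le\nu(a_j)$ and $\ell+1\le\nu(b_j)$. Then $\nu(a)\ge k+1$, $\nu(b)\ge\ell+1$ and $\deg b\ge p\ell+j$. For $j<p-1$ we also have $\deg a\ge pk+j+1$, and we take $\chi=\varphi_{k\ell}$. For $j=p-1$ we have $\deg a\ge pk$, and we take $\chi=\psi_{k\ell}$.

\textbf{S2.} Every $\chi\in\mathcal F$ has degree sum at most $ps-1$, so Lemma~\ref{lem:linear}(iii) applies to it.

\textbf{S3.} Take $\chi$ as in \textbf{S1}. Its degree sum is at least $p(s-1)+1$, which proves the bound. If $\varphi$ attains the bound, then $\varphi$ and $\chi$ have the same type, and $\varphi=\chi$ by \textbf{S2}. The $\varphi_{k\ell}$ always attain the bound, and the $\psi_{k\ell}$ attain it exactly when $p=2$.
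\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{sec:general}

The main step is to show that the order conditions are always independent, once the points $z_i$ are allowed to move along with the coefficients of $\varphi$. A dependence among them produces a nonzero solution of a functional equation, and our first lemma excludes such solutions. This bounds from above the dimension of the sets in \textbf{G1}. Polynomial iterations then bound it from below.

The lemma is a simple case of Thurston's contraction principle \cite{dh}. All integrals are taken with respect to area.

\begin{lemma}\label{lem:contraction}
Let $\varphi$ be a nonconstant rational function of order at least $2$ at some $z_*\in\C$. Let $g$ be a rational function such that $\int_\C|g|<\infty$ and
\begin{equation}\label{eq:invariant}
 g(w)=\sum_{x:\ \varphi(x)=w}\frac{g(x)}{\varphi'(x)^2}
\end{equation}
for all but finitely many $w\in\C$. Then $g=0$.
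\end{lemma}

\begin{proof}
Let $D'$ and $D$ be the open discs with center $z_*$ and radii $r$ and $r/2$. For small $r$ we have $\varphi(D')\subset D$, so $\varphi^{-1}(\C\setminus D)$ does not meet $D'$. The real Jacobian of $\varphi$ is $|\varphi'|^2$. Therefore \eqref{eq:invariant}, the triangle inequality and a change of variables give
\[
 \int_{\C\setminus D}|g|\ \le\ \int_{\varphi^{-1}(\C\setminus D)}|g|\ \le\ \int_{\C\setminus D'}|g| .
\]
These integrals are finite, so $g$ vanishes on the annulus $D'\setminus D$, and hence identically.
\end{proof}

Let $m,n\ge0$ with $m+n\ge1$, and let $t=(t_1,\dots,t_p)$ be a vector of nonnegative integers with sum $T$. Denote by $Y(m,n,t)$ the set of $Z\in X$ for which some rational function of type $(m,n)$ has order at least $t_i$ at $z_i$ for all $i$.

\begin{lemma}\label{lem:dimension}
If $\max_it_i\ge2$, then $Y(m,n,t)$ is constructible, and it is either empty or of dimension at most $p+m+n+1-T$.
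\end{lemma}

\begin{proof}
The triples $(a,b,Z)$ with $\deg a=m$, $\deg b=n$, $a$ and $b$ coprime, and $Z\in X$ form a Zariski open subset of $\C^{m+n+2+p}$. Let $V$ be the algebraic subset on which \eqref{eq:linear} holds for all $i$. Then $Y(m,n,t)$ is the projection of $V$ to $X$, so it is constructible by Chevalley's theorem. The nonempty fibers have dimension at least one, because $(a,b)$ can be multiplied by a nonzero scalar. It thus suffices to prove that $V$ is a complex manifold of codimension $T$ near each of its points.

Fix $(a,b,Z)\in V$ and put $\varphi=a/b$. In the rest of the proof $i$ runs over the indices with $t_i\ge1$; for these, $b(z_i)\ne0$. Near the chosen point, $V$ is the common zero set of the $T$ holomorphic functions
\[
 \varphi(z_i)-z_i,\quad \varphi'(z_i),\quad\dots,\quad\varphi^{(t_i-1)}(z_i)
\]
of $(a,b,Z)$. By the implicit function theorem, we only need to show that their differentials are independent.

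Take a tangent direction $(\alpha,\beta,\zeta)$, where $\deg\alpha\le m$, $\deg\beta\le n$ and $\zeta\in\C^p$. The derivatives of the above functions in this direction are $u_i(z_i),u_i'(z_i),\dots,u_i^{(t_i-1)}(z_i)$, where
\[
 u_i=\frac{h}{b^2}+\zeta_i(\varphi'-1),\qquad h=\alpha b-a\beta .
\]
Since $a$ and $b$ are coprime, the kernel of $(\alpha,\beta)\mapsto h$ is spanned by $(a,b)$. Counting dimensions, we see that $h$ ranges over all polynomials of degree at most $m+n$.

Suppose that the differentials are dependent. Multiplication by $b^2$ acts invertibly on Taylor expansions at $z_i$ modulo $(z-z_i)^{t_i}$. So the dependence is a nontrivial linear relation among the first $t_i$ Taylor coefficients of the functions $b^2u_i$ at the points $z_i$. In other words, there is a nonzero rational function
\[
 q(z)=\sum_i\sum_{j=1}^{t_i}\frac{c_{ij}}{(z-z_i)^j}
\]
such that $\sum_i\Res_{z_i}(q\,b^2u_i)=0$ for all $h$ and $\zeta$.

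Take $\zeta=0$ and $h=z^r$ with $0\le r\le m+n$. The sum of the residues is then the coefficient of $z^{-r-1}$ in the expansion of $q$ at infinity. Hence
\begin{equation}\label{eq:decay}
 q(z)=O(z^{-m-n-2})\qquad\text{as } z\to\infty .
\end{equation}
Taking $h=0$ instead, we get for each $i$
\begin{equation}\label{eq:rho}
 \Res_{z_i}(q\,b^2\varphi')=\Res_{z_i}(q\,b^2)=:\rho_i .
\end{equation}
Put $g=q\,b^2\varphi'=qW$, which is not zero. By Lemma~\ref{lem:linear}(ii) the poles of $g$ are simple and lie among the $z_i$. By \eqref{eq:decay} we have $g=O(z^{-3})$ at infinity. Consequently $|g|$ is integrable over $\C$, and
\begin{equation}\label{eq:g}
 g(z)=\sum_i\frac{\rho_i}{z-z_i},\qquad \sum_i\rho_i=0 .
\end{equation}

We claim that $g$ satisfies \eqref{eq:invariant}. Let $w\in\C$ be different from $0$, from the $z_i$, from $\varphi(\infty)$ and from the critical values of $\varphi$. Consider
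\[
 K=q\,b^2\,\frac{\varphi}{\varphi-w}=\frac{q\,a\,b^2}{a-wb}.
\]
As $\deg(a-wb)=\max(m,n)\ge n$, estimate \eqref{eq:decay} gives $K=O(z^{-2})$ at infinity. So the residues of $K$ in $\C$ add up to zero. Its poles lie among the solutions of $\varphi(x)=w$ and the points $z_i$, and these two sets are disjoint. At a solution $x$ the residue is
\[
 \frac{w\,q(x)b(x)^2}{\varphi'(x)}=w\,\frac{g(x)}{\varphi'(x)^2}.
\]
Near $z_i$ we have $\varphi/(\varphi-w)=z_i/(z_i-w)+O((z-z_i)^{t_i})$, while the pole of $q$ has order at most $t_i$. By \eqref{eq:rho} the residue of $K$ at $z_i$ is
\[
 \frac{\rho_iz_i}{z_i-w}=\rho_i-w\,\frac{\rho_i}{w-z_i}.
\]
By \eqref{eq:g} these last residues add up to $-w\,g(w)$. Dividing the sum of all residues by $w$ proves \eqref{eq:invariant}.

Since some $t_i$ is at least $2$, Lemma~\ref{lem:contraction} now gives $g=0$, a contradiction.
\end{proof}

For the lower bound on the dimensions we need one configuration with the largest possible saving. For equal orders the roots of unity and the polynomial $\varphi_{s-1,0}$ provide it. In general we use the following result \cite[Theorem 1]{cgnpp}, whose polynomial case goes back to Tischler \cite{tischler}:

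\begin{quote}
Let $d\ge2$, and let $m_1,\dots,m_N\in\{1,\dots,d-1\}$ have sum $2d-2$. There is a rational map of degree $d$ on the Riemann sphere whose critical points are $N$ distinct fixed points, of local degrees $m_1+1,\dots,m_N+1$, if and only if $N\le d$.
\end{quote}

\begin{lemma}\label{lem:extremal}
There are $Z\in X$ and a polynomial of degree $S-p+1$ that has order $s_i$ at $z_i$ for every $i$.
\end{lemma}

\begin{proof}
Apply the quoted result with $d=S-p+1$, $N=p+1$ and the numbers $s_1-1,\dots,s_p-1,d-1$. Their sum is $2d-2$, and $N\le d$ because $S\ge2p$. Conjugate the resulting map by a M\"obius transformation that sends the last critical point to $\infty$. That point is fixed and has local degree $d$, so the new map is a polynomial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\textbf{G1.} A function that fixes two points is nonconstant, so $\mu(Z)\ge S-p+1$ by Lemma~\ref{lem:linear}(ii). Let $H_Z$ be the Hermite interpolation polynomial of degree at most $S-1$ with $H_Z(z)=z_i+O((z-z_i)^{s_i})$ for all $i$. It shows that $\mu(Z)\le S-1$.

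For $k\ge0$ put $X_k=\{Z\in X:\mu(Z)\le S-1-k\}$. This is the union of the sets $Y(m,n,(s_1,\dots,s_p))$ with $1\le m+n\le S-1-k$. By Lemma~\ref{lem:dimension} it is constructible and of dimension at most $p-k$.

Now let $k\le p-2$. By Cramer's rule, the coefficients of $H_Z$ are rational functions of $Z$ with no poles on $X$. Let $E_k\subset X$ be the set where the $k$ coefficients of $z^{S-1},\dots,z^{S-k}$ vanish. Then $E_k\subset X_k$, and $E_k$ is nonempty by Lemma~\ref{lem:extremal} and the uniqueness of $H_Z$. A nonempty subset of $X$ cut out by $k$ such equations has dimension at least $p-k$. Hence $\dim X_k=p-k$. The set in \textbf{G1} is $X_k\setminus X_{k+1}$, and $X_{k+1}$ is empty or has smaller dimension. This proves \textbf{G1}.

\medskip
\textbf{G2.} Call a vector $t$ of integers \emph{admissible} if $0\le t_i\le s_i+1$ for all $i$ and $\max_it_i\ge2$. There are finitely many sets $Y(m',n',t)$ with $t$ admissible and $1\le m'+n'\le T-2$. By Lemma~\ref{lem:dimension}, each has dimension less than $p$. Let $U$ be obtained from $X$ by removing their Zariski closures and the hyperplanes $z_i=0$. For $p=2$ these sets $Y(m',n',t)$ are empty by Lemma~\ref{lem:linear}(ii), so $U$ is as stated. Every $Z\in U$ has the following property.
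\begin{itemize}
\item[$(*)$] If $t$ is admissible, a nonconstant rational function of order at least $t_i$ at each $z_i$ has degree sum at least $T-1$.
\end{itemize}

Fix $Z\in U$. With $t_i=s_i$, property $(*)$ gives $\mu(Z)=S-1$. With one $t_i$ raised to $s_i+1$, it shows that an optimal iteration has order exactly $s_i$ at $z_i$. If $a/b$ is optimal and of type $(m,n)$, then $a-z_ib$ is a nonzero multiple of $(z-z_i)^{s_i}$, so $\max(m,n)\ge s_i$. Thus \eqref{eq:types} holds. By Lemma~\ref{lem:linear}(iii) there is at most one optimal iteration of each type.

It remains to prove existence. Let $(m,n)$ satisfy \eqref{eq:types}. Conditions \eqref{eq:linear} with $t_i=s_i$ are $S$ homogeneous linear equations in the $S+1$ coefficients of a pair $(a,b)$ with $\deg a\le m$ and $\deg b\le n$. Choose a nonzero solution. We must show that $a$ and $b$ are coprime and of degrees exactly $m$ and $n$.

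If one of $a,b$ were zero, the other would be divisible by $\prod_i(z-z_i)^{s_i}$, because no $z_i$ is zero. Its degree is too small for this, so both are nonzero. Suppose next that $a=cb$ with a constant $c$. Then $(z-z_i)^{s_i}$ divides $b$ whenever $z_i\ne c$. Hence $\min(m,n)\ge\deg b\ge S-\max_is_i$, so $\max(m,n)<\max_is_i$, contrary to \eqref{eq:types}. Thus $a/b$ is nonconstant.

Let $e$ be the degree of $\gcd(a,b)$, let $e_i$ be its multiplicity at $z_i$, and put $t_i=\max(s_i-e_i,0)$. After cancellation, $a/b$ has order at least $t_i$ at $z_i$ by Lemma~\ref{lem:linear}(i). Since $2e\le S-1$, we have
\[
 T\ge S-e\ge (S+1)/2>p .
\]
So some $t_i$ is at least $2$, and $t$ is admissible. Property $(*)$ gives
\[
 S-1-2e\ \ge\ \deg a+\deg b-2e\ \ge\ T-1\ \ge\ S-1-e .
\]
It follows that $e=0$ and $\deg a+\deg b=S-1$, as required.

\medskip
\textbf{G3.} The vertices of a regular polygon are the images of the $p$th roots of unity under a complex affine map. Conjugating $\varphi_{s-1,0}$ by this map gives a polynomial of degree $p(s-1)+1=S-p+1$ and of order $s$ at the vertices.

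For the converse let $s=2$, so that $S-p+1=p+1$. Let $Z$ not form a regular polygon, and put $f(z)=\prod_i(z-z_i)$. We first show that an iteration $\varphi=a/b$ of order at least $2$ at each $z_i$, and of type $(m,n)$ with $m+n=p+1$, must have $m\le1$.

Suppose that $2\le m\le p$, so that $n\le p-1$. The nonzero polynomial $a-zb$ vanishes at the $z_i$ and has degree at most $p$, so it equals $\lambda f$ for a constant $\lambda\ne0$. From $\varphi=z+\lambda f/b$ and $\varphi'(z_i)=0$ we get $b(z_i)=-\lambda f'(z_i)$ for all $i$. Therefore $b=-\lambda f'$ and $a=\lambda(f-zf')$. The degree sum is then $2p-1>p+1$, a contradiction.

Suppose that $m=p+1$, so that $\varphi$ is a polynomial. Both $\varphi'$ and $\varphi-z$ are multiples of $f$. Comparing degrees and leading coefficients gives $(p+1)(\varphi-z)=(z-\gamma)\varphi'$ for some $\gamma$. Differentiating, we obtain
\[
 p\,\varphi'-(z-\gamma)\varphi''=p+1 .
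\]
Expanding in powers of $z-\gamma$ yields $\varphi'=(p+1)/p+C(z-\gamma)^p$ with $C\ne0$. The roots $z_i$ of $\varphi'$ then form a regular polygon, again a contradiction.

Now let $c\notin\{z_1,\dots,z_p\}$, and suppose that the translate $(z_1-c,\dots,z_p-c)$ has an iteration $\varphi$ of order at least $2$ and degree sum $p+1$. By what we have just proved, the numerator of $\varphi$ has degree at most $1$. Put $r_c(z)=1/\varphi(z-c)$, so that
\begin{equation}\label{eq:rc}
 r_c(z_i)=\frac1{z_i-c},\qquad i=1,\dots,p .
\end{equation}
By Lemma~\ref{lem:linear}(ii), $W(z-c)$ is a nonzero constant multiple of $f(z)$. So $r_c'$ is a nonzero constant multiple of $f$, or of $f/(z-\beta)^2$ for some $\beta$. In the second case $f'(\beta)=0$, since the derivative of a rational function has zero residues. Hence there are at most $p$ possibilities for $r_c'$ up to a constant factor.

If $c$ and $c'$ lead to the same possibility, then $r_{c'}=\lambda r_c+\kappa$ for some constants $\lambda,\kappa$. By \eqref{eq:rc}, the equation
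\[
 z-c=\lambda(z-c')+\kappa(z-c)(z-c')
\]
holds at the $p\ge3$ points $z_i$, and so identically. Setting $z=c'$ gives $c=c'$. Thus at most $p$ values of $c$ outside $\{z_1,\dots,z_p\}$ give a translate with $\mu=p+1$.
\end{proof}

\end{document}
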